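# Erosion of rehearsed engrams in a high-gain coupled neural field model of consolidation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the coupled neural field model of Blum Moyse and Berry, reactivation maintains a consolidated memory, while unused learning weights vanish after a finite time $T$. We ask what this maintenance does to the shape of the memory. We study the model with Heaviside firing rates, spatially aligned fields, and adaptation no slower than the membrane. For strong adaptation, strong learning and slow forgetting, we prove that an engram rehearsed from a cue in its core is convolved with the permanent kernel and thresholded once every $T$, over any fixed number of nondegenerate steps.

We then consider planar fields with a Gaussian kernel of width $\sigma$, a baseline threshold equal to the current at a straight edge, and adaptation that at least doubles this threshold. When forgetting is slow and depletion is weak relative to learning, large patterns with smooth, positively curved convex parts follow the curve shortening flow. If rehearsal only stimulates neurons whose learned input is switched on, a convex engram of area $A$ is erased by time $AT/(\pi\sigma^2)+T+O(1)$, whatever the strength of learning and the frequency of rehearsal. This bound is asymptotically sharp. Under stronger adaptation, it also holds asymptotically for large dilations of every compact shape.

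**Keywords:** systems consolidation; rehearsal; memory lifetime; threshold dynamics; curve shortening flow

## 1. Introduction

Memories can outlast the synaptic changes that first encoded them. A common explanation is that each reactivation of an engram repairs its weights. In network models, rehearsal protects cell assemblies against synaptic turnover (Fauth and van Rossum, 2019) and extends memory lifetimes far beyond the synaptic decay time (Shaham et al., 2022). In these studies an assembly has no spatial shape.

Blum Moyse and Berry (2024) brought space into the standard consolidation theory. They represent the neocortex, the dentate gyrus and the CA regions by three neural fields, and a memory by the positions and widths of its activity bumps. In their simulations, neurogenesis erases the hippocampal pattern and the neocortical one remains. These simulations follow one pattern for about the time an unused weight takes to vanish. The accompanying stability analysis, based on Kilpatrick and Bressloff (2010), holds the learning weights fixed.

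Here we ask what remains of an arbitrary pattern after many synaptic lifetimes, when the network itself must recall it at each rehearsal. Interface methods describe the motion of active regions under fixed weights (Amari, 1977; Coombes et al., 2012) or short-term plasticity (Cihak and Kilpatrick, 2023). To our knowledge, no corresponding law is known for the support of long-term weights under rehearsal.

We find that, in the high-gain limit with strong adaptation, strong learning and slow forgetting, the model runs a one-sided version of the thresholding algorithm of Merriman et al. (1994). That algorithm is known to approximate motion by curvature (Evans, 1993; Barles and Georgelin, 1995; Fuchs and Laux, 2022). We derive it from the nonlinear three-field equations, including adaptation, depression and distance-dependent plasticity. For planar fields with a balanced Gaussian kernel, we also determine the longest lifetime that rehearsal can give to a large pattern.

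## 2. Overview of the model

Three ingredients of the model act together.

- **The continuity function.** The learned input to a neuron is multiplied by a factor that keeps bump profiles continuous. For an engram occupying a set $R$, this factor is $[w*1_R-\kappa_{\rm in}]_+$, where $w$ is the permanent kernel and $\kappa_{\rm in}$ the baseline threshold.
- **Fast adaptation.** A silent neuron cannot fire, even briefly, while its input stays below the fully adapted threshold.
- **Forgetting in finite time.** An unused weight obeys $\dot s=-c_0/s$, so it falls from 1 to 0 in time $T=1/(2c_0)$.

The learned weights can therefore recall only the set

$$\Phi(R)=\{x\in R:\ (w*1_R)(x)>\kappa_{\rm in}\}.\tag{1}$$

The rim $R\setminus\Phi(R)$ stays silent and loses its weights after a time $T$. This lowers the continuity function of its neighbours and exposes a new rim. Stronger learning does not help, because the gain multiplies a factor equal to zero.

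## 3. Methods

The fields $\alpha\in\{\mathsf C,\mathsf D,\mathsf H\}$ are defined on $\mathbb R^n$. We align their coordinates and omit the inter-field shifts of the original model. Differences between the areas remain in the learning rates.

**Activity.** The activity and the synaptic current satisfy

$$\partial_tu^\alpha=-u^\alpha+I^\alpha+I^\alpha_{\rm ext},$$

$$I^\alpha(x)=\sum_\beta G^{\alpha\beta}\int\big[w(x-y)+\gamma^{\alpha\beta}\eta_s^{\alpha\beta}(x)s^{\alpha\beta}(x,y)\big]q^\beta(y)r^\beta(y)\,dy,\tag{2}$$

where $r^\alpha=f(u^\alpha-\kappa^\alpha-\kappa_n^\alpha)$ is the firing rate. The kernel is bounded and integrable, with positive and negative parts $w_\pm$.

We keep the trisynaptic couplings $G^{\alpha\alpha}=G^{\mathsf{CH}}=G^{\mathsf{DC}}=1$ and $G^{\mathsf{HC}}=G^{\mathsf{HD}}=1/2$, the others being zero. Learning weights are only defined for coupled pairs. The gains are $\gamma^{\alpha\alpha}=\gamma>0$ and $\gamma^{\alpha\beta}=\gamma/5$ otherwise. Thus $\sum_\beta G^{\alpha\beta}=2$ and $G^{\alpha\mathsf C}\gamma^{\alpha\mathsf C}\ge\gamma/10$.

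**Adaptive thresholds.** Adaptation follows

$$\tau_\kappa\partial_t\kappa^\alpha=-(\kappa^\alpha-\kappa_{\rm in})+\eta_\kappa f_a(u^\alpha-\kappa_{\rm in}),\qquad 0<\tau_\kappa\le1.\tag{3}$$

We write $\theta=\kappa_{\rm in}+\eta_\kappa$ for the fully adapted threshold. The original values are $\tau_\kappa=0.8$ and $\theta=2\kappa_{\rm in}=1.08$. The neurogenesis term $\kappa_n^\alpha$ may be any function with values in $[0,\eta_{\kappa_n}]$. We do not include the newborn neurons themselves.

We take $f=f_a=\Theta$, the Heaviside function with $\Theta(0)=0$. The proofs also cover continuous ramps with values in $[0,1]$, provided $f=0$ on $(-\infty,0]$, $f=1$ on $[1,\infty)$ and $f_a=1$ on $(0,\infty)$.

**Synaptic scaling.** Depletion is activity dependent:

$$\partial_tq^\alpha=(1-q^\alpha)/\alpha_q-\beta_qu^\alpha q^\alpha r^\alpha,\qquad 0\le\beta_q\le1.\tag{4}$$

By *constant depletion* we mean the variant with $\beta_q$ in place of $\beta_qu^\alpha$.

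**Synaptic weights and plasticity.** The continuity function is

$$\eta_s^{\alpha\beta}(x)=\Big[\int w(x-y)\,\Theta(s^{\alpha\beta}(x,y))\,dy-\kappa_{\rm in}\Big]_+.\tag{5}$$

Weights lie in $[0,1]$. Until it reaches zero, a positive weight obeys

$$\partial_ts^{\alpha\beta}=(1-s^{\alpha\beta})\,d^{\alpha\beta}(x,y)\,r^\alpha(x)r^\beta(y)-c_0/s^{\alpha\beta}.\tag{6}$$

The rates $d^{\alpha\beta}$ are any positive continuous functions, such as the original exponentials of distance. Equation (6) is singular at zero. We require only that a zero weight stay zero while either of its neurons is silent, so any rule for creating synapses between firing neurons is allowed.

The *engram* $E^\alpha(t)$ is the set of neurons of field $\alpha$ with a nonzero incoming learning weight.

**Initial state.** A bounded measurable pattern $R$ has been fully consolidated, so $s^{\alpha\beta}=1_{R\times R}$. We take $u=0$, $q=1$ and $\kappa$ equal to a constant in $(\kappa_{\rm in},\theta]$. Our results concern every solution whose currents are bounded on bounded time intervals. We do not study existence or uniqueness.

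**External stimulation phases.** We use two classes of bounded inputs.

An input is *gated* if $I^\alpha_{\rm ext}(x,t)\le0$ whenever $\eta_s^{\alpha\beta}(x,t)=0$ for all $\beta$. It can be arbitrarily strong and frequent, and can depend on the state of the network. It cannot present afresh a part of the pattern whose learned input is switched off.

*Regular rehearsal* consists of retrieval cues on a fixed set $B\subset R$:

- A cue applies a fixed current $I_0$ to $B$ in the neocortex, and none elsewhere, for three time units. We assume $I_0\ge2\Lambda+1+2\|w\|_1$, where $\Lambda=\theta+\eta_{\kappa_n}+1$.
- Every time interval of length $P$ contains a whole cue, and $I_{\rm ext}\le0$ between cues.
- Each cue finds the network rested, with $|u|\le1$ and $q\ge1/2$ on $R$. An inhibitory pulse followed by a pause can enforce this.

Throughout, $P$ and the constants denoted by $C$ may depend on the pattern, the input bounds and all parameters except $c_0$.

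## 4. Results

The proofs are given in Appendix A.

### 4.1. Rehearsal

**One layer per synaptic lifetime.** Put $R_k=\Phi^k(R)$. The first result holds in any dimension and allows lateral inhibition.

**Theorem 1.** *Assume $\theta>2\|w_+\|_1$ and fix $N\ge1$. Suppose that $\{x\in R_k:w*1_{R_k}(x)=\kappa_{\rm in}\}$ has measure zero for each $k<N$, and that $B$ is a compact subset of $R_N$ of positive measure. Let $\delta>0$. For all sufficiently large $\gamma$, and then all sufficiently small $c_0$, regular rehearsal gives in every field*

$$|E^\alpha(t)\,\triangle\,R_k|\le\delta\qquad\text{for }kT+C<t<(k+1)T-C,\quad 0\le k\le N.$$

The limiting dynamics does not depend on the learning rates, the depression parameters or the spacing of the cues.

**Bump widths.** Consider the original kernel $w(x)=(1-|x|/\sigma)e^{-|x|/\sigma}$, with $\sigma=1.5$, $\kappa_{\rm in}=0.54$ and primitive $W(x)=xe^{-|x|/\sigma}$. The roots of $W(\ell)=\kappa_{\rm in}$ are $\ell_-\approx1.21$ and $\ell_+\approx1.83$. Let $\ell_*\approx8.14$ be the larger root of $2W(\ell/2)=\kappa_{\rm in}$.

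**Proposition 2.** *For this kernel, let $R$ be an open interval of length $\ell$.*

*(a) If $\ell<\ell_-$, then $R_k$ is eventually empty. Moreover, consider finitely many such bumps, separated by gaps larger than $2\sigma$. For $\theta\ge2\kappa_{\rm in}$, any $\gamma$ and any gated input, all their learning weights vanish by time $NT+C$, where $N$ depends only on the widths.*

*(b) If $\ell_-\le\ell\le\ell_+$, then $\Phi(R)=R$.*

*(c) If $\ell_+<\ell<\ell_*$, the $R_k$ are concentric intervals whose lengths decrease to $\ell_+$. The excess length contracts with asymptotic ratio $(1+w(\ell_+))/(1-w(\ell_+))\approx0.88$.*

The width 1.8 simulated by Blum Moyse and Berry falls in case (b). Part (a) applies with their adaptation strength. Transferring (b) and (c) to the fields through Theorem 1 requires stronger adaptation, $\theta>2.21$.

**Motion by curvature.** We now take $n=2$ and

$$w=2\kappa_{\rm in}\,g,\qquad g(x)=\frac{1}{2\pi\sigma^2}e^{-|x|^2/2\sigma^2}.\tag{7}$$

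The original model sets $\kappa_{\rm in}$ to the current at the edge of its bumps. The normalisation (7) does the same for a straight edge.

Let $K$ be a finite disjoint union of compact convex sets $K^i$ with smooth boundaries of positive curvature. Let $K_\tau$ be its evolution under the curve shortening flow, in which each boundary moves inward at a speed equal to its curvature. Each part stays smooth and positively curved, loses area at rate $2\pi$, and disappears at $\tau_i=|K^i|/2\pi$ (Gage and Hamilton, 1986).

**Theorem 3.** *Assume (7) and $\theta\ge2\kappa_{\rm in}$. Fix $0<\bar\tau<\max_i\tau_i$, a closed disc $B_0$ in the interior of $K_{\bar\tau}$, and $\delta>0$. Take $\beta_q/\gamma$ sufficiently small, then $\rho$ sufficiently large, then $c_0$ sufficiently small. Regular rehearsal of $R=\rho K$ from $B=\rho B_0$ gives*

$$|\rho^{-1}E^\alpha(t)\,\triangle\,K_\tau|\le\delta\qquad\text{for }\tau=c_0\sigma^2t/\rho^2\in[0,\bar\tau].$$

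*With constant depletion, this holds for every $\gamma>0$, with no condition on $\beta_q/\gamma$.*

The edge of the engram thus retreats at $c_0\sigma^2$ times its curvature. Small parts of a memory fade first, even though learned weights connect them to the larger parts.

### 4.2. Forgetting

Could a better rehearsal strategy, or a better shape, preserve the memory for longer? Let $t_{\rm life}$ be the time after which all learning weights are zero.

**Theorem 4.** *Assume (7). Let the input be gated, and let $\gamma$ and $c_0$ be arbitrary.*

*(a) If $\theta\ge2\kappa_{\rm in}$, every bounded pattern satisfies*

$$t_{\rm life}\le\frac{|\operatorname{conv}R|}{2\pi\sigma^2c_0}+T+C.$$

*(b) Suppose $\theta\ge4\kappa_{\rm in}$. Let $K$ be any compact set and let $\delta>0$. For $\rho\ge\rho_0(K,\delta,\sigma)$, the pattern $R=\rho K$ satisfies*

$$t_{\rm life}\le\frac{(|K|+\delta)\rho^2}{2\pi\sigma^2c_0}+C.$$

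*The constant $2\pi$ is optimal in both bounds. For a single convex part in the regime of Theorem 3, a gated input achieves $t_{\rm life}\ge(1-\delta)|R|/(2\pi\sigma^2c_0)$.*

Part (b) assumes nothing about the smoothness or topology of $K$. To leading order, rehearsal provides at most one synaptic lifetime for each area $\pi\sigma^2$ of tissue in the engram, and smooth convex engrams achieve this rate.

## 5. Discussion

**Summary.** The continuity function was introduced to remove a jump from bump profiles. In the regimes studied here, it also decides which patterns survive. The original one-dimensional kernel has a band of widths that are fixed by the erosion map. With the balanced Gaussian kernel in the plane, no gated input preserves any bounded pattern, even without neurogenesis. The early loss of small parts resembles the loss of detail described by the trace transformation theory (Winocur et al., 2010), although it arises in a model of standard consolidation.

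These results are consistent with the simulations of Blum Moyse and Berry. Their bump width is a fixed point of (1). Their alternating cues also cover both bumps entirely, so the outside world supplies the rim.

**Future directions.** We have not treated logistic firing rates, or the original inhibitory kernel at the original adaptation strength beyond Proposition 2(a). In the latter case the permanent weights may recruit neurons outside the pattern, and growth would compete with erosion. The continuity function is also phenomenological, so the area law is a prediction of this model whose biological relevance remains to be tested. Finally, we do not know whether the one-step inequality of Lemma A6 holds for nonconvex sets. That would make Theorem 4(b) uniform in the shape.

## Appendix A. Supplementary text

A subset of $\mathbb R^n$ stands for the corresponding neurons of all three fields. We repeatedly use two consequences of (6). A squared weight decreases at rate at most $2c_0$. While either of its neurons is silent, it decreases at exactly that rate until it vanishes.

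### A.1. Silent neurons

Put $z=\kappa-\max(u,\kappa_{\rm in})$ and $I_{\rm tot}=I+I_{\rm ext}$. A neuron with $z>0$ is silent.

**Lemma A1.** *(a) If $z(t_0)>0$, then $z(t)\ge z(t_0)e^{-(t-t_0)/\tau_\kappa}$ for as long as $I_{\rm tot}\le\theta$.*

*(b) If $u\le M$ and $I_{\rm tot}\le\theta-\varepsilon$, with $M,\varepsilon>0$, then $z$ becomes positive within time $M/\varepsilon$.*

*Proof.* We always have $\kappa_{\rm in}<\kappa\le\theta$. When $u>\kappa_{\rm in}$, the condition $\tau_\kappa\le1$ gives

$$\dot z=\frac{\theta-\kappa}{\tau_\kappa}+u-I_{\rm tot}\ge-z+\theta-I_{\rm tot}.$$

When $u\le\kappa_{\rm in}$, we have $z>0$ and, almost everywhere, $\dot z\ge-z/\tau_\kappa$. This proves (a). In (b), $z$ starts above $-M$, and $\dot z\ge\varepsilon$ while $z\le0$. ∎

**Lemma A2.** *Let $V\supset R$ be bounded, with $2w_+*1_V\le\theta$ outside $V$. Under a gated input or regular rehearsal, no neuron outside $V$ ever fires. Hence $u$ and $I_{\rm tot}$ are at most*

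$$M=2\|w\|_1(1+\gamma|V|)+\sup\,[I_{\rm ext}]_+.$$

*Proof.* Let $t^*$ be the infimum of the times at which a neuron outside $V$ fires, and suppose it is finite. Before $t^*$ these neurons have no learning weights, so their input is at most $2w_+*1_V\le\theta$. By Lemma A1(a), $z(t^*)\ge z(0)e^{-t^*/\tau_\kappa}>0$ uniformly outside $V$. Since the currents are bounded, $z$ is Lipschitz in time near $t^*$, uniformly in $x$. These neurons therefore stay silent beyond $t^*$, a contradiction. The bound follows from (2) and $\eta_s\le\|w\|_1$. ∎

**Lemma A3.** *Let $V$ be compact and as in Lemma A2. Assume $\theta\ge2\kappa_{\rm in}$ and a gated input. Define*

$$\Psi(S)=\{x\in S:w_+*1_S(x)\ge\kappa_{\rm in}\}.$$

*If $\Psi^N(V)=\emptyset$, then $t_{\rm life}\le NT+C$.*

*Proof.* Let $V_k^\varepsilon$ be the iterates obtained with threshold $\kappa_{\rm in}-\varepsilon$. They are compact. By induction and dominated convergence, they decrease to $\Psi^k(V)$ as $\varepsilon\downarrow0$. We can thus fix $\varepsilon>0$ with $V_N^\varepsilon=\emptyset$.

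Suppose that from time $t_k$ on, the neurons outside $V_k^\varepsilon$ are silent and have no incoming or outgoing learning weights. This holds with $t_0=0$. After $t_k$, a neuron in $V_k^\varepsilon\setminus V_{k+1}^\varepsilon$ has all its continuity functions equal to zero. Its total input is then at most $2(\kappa_{\rm in}-\varepsilon)\le\theta-\varepsilon$. By Lemma A1 it is permanently silent from $t_k+M/\varepsilon$. We may therefore take $t_{k+1}=t_k+M/\varepsilon+T$. ∎

### A.2. Retrieval and maintenance

**Lemma A4.** *Suppose that only neurons of $R$ fire. Suppose also that throughout a cue, $\eta_s^{\alpha\mathsf C}(x)\ge\varepsilon$ and $s^{\alpha\mathsf C}(x,\cdot)\ge1/2$ on $B$. Then $r^\alpha(x)=1$ during the last time unit of the cue, provided*

$$\gamma\varepsilon|B|\ge C_*\sqrt{1+\beta_q\gamma|R|}.\tag{A.1}$$

*Here $C_*$ depends only on $\|w\|_1$, $\Lambda$ and $I_0$. With constant depletion, the square root can be replaced by 1.*

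*Proof.* Let the cue start at time 0. A neocortical neuron $y\in B$ receives a total input of at least $2\Lambda+1$. It first reaches $u=\Lambda$ at some time $t_y\le1$, and fires at full rate for the rest of the cue. After $t_y$ we have $u\le\Lambda+M(t-t_y)$, where $M=2\|w\|_1(1+\gamma|R|)+I_0$.

Set $t_*=(1+\beta_qM)^{-1/2}$. The integral of $\beta_qur$ up to time $t_y+t_*$ is at most $2\Lambda+1$. Until then, $q\ge q_*:=\frac12e^{-2\Lambda-1}$. Hence $\int_0^2q(y)r(y)\,dt\ge q_*t_*$.

All learned currents are nonnegative, so for $2\le t\le3$,

$$u^\alpha(x,t)\ge-1-2\|w\|_1+e^{-3}\,\frac{\gamma\varepsilon|B|}{20}\,q_*t_*.$$

Under (A.1) with a suitable $C_*$, this is at least $\Lambda$. With constant depletion the argument works with $t_*=1$. ∎

With inhibition, the map $\Phi$ is not monotone. We therefore bound the engram from inside and outside at the same time.

**Proposition A5.** *Assume regular rehearsal, (A.1), and $2w_+*1_R\le\theta$ outside $R$. Let $L_k\subset U_k$, $0\le k\le N$, be decreasing sequences of sets with $L_0=U_0=R$ and $B\subset L_N$. Suppose that for $k<N$,*

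$$w_+*1_{L_k}-w_-*1_{U_k}\ge\kappa_{\rm in}+\varepsilon\quad\text{on }L_{k+1},\tag{A.2}$$

$$w_+*1_{U_k}-1_{L_k}\,(w_-*1_{L_k})\le\kappa_{\rm in},\qquad 2w_+*1_{U_k}\le\theta-\varepsilon\quad\text{on }U_k\setminus U_{k+1}.\tag{A.3}$$

*Then, for small $c_0$ and $0\le k\le N$:*

- *all weights are positive on $L_k\times L_k$ for $t<(k+1)T-C$;*
- *all weights vanish outside $U_k\times U_k$ for $t>kT+C$.*

*Proof.* We prove two statements by induction on $k$:

(i) $1-s=O(c_0)$ on $L_k\times L_k$ during $[0,kT]$;

(ii) neurons outside $U_k$ are silent after time $(k-1)T+O(1)$.

For $k=0$, these statements and the conclusions follow from the initial state and Lemma A2. For $k\ge1$, (i) and (ii) imply the conclusions through the decay rate of $s^2$. Assume them for some $k<N$. Both conclusions then hold on the window $\mathcal T_k=(kT+C,(k+1)T-C)$.

*The rim stays silent.* Let $x\in U_k\setminus U_{k+1}$, so that $x\notin B$. During $\mathcal T_k$, the set $\{y:s^{\alpha\beta}(x,y)>0\}$ lies in $U_k$, and contains $L_k$ if $x\in L_k$. By (A.3), the continuity functions of $x$ vanish and its input is at most $\theta-\varepsilon$. Lemma A1 gives $z>0$ from time $kT+O(1)$ to the end of $\mathcal T_k$.

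After that, a continuity function could become positive again through the loss of inhibitory partners. However, $x$ has been silent for a time $T-O(1)$, so its weights are $O(\sqrt{c_0})$. For small $c_0$, its learned input is at most $\varepsilon$ as long as it stays silent. Its total input is then at most $\theta$, and by Lemma A1(a), $z$ never reaches zero. This proves (ii) for $k+1$.

*The core is maintained.* Write $m=1-s$ for a pair in $L_{k+1}\times L_{k+1}$. As long as $m\le1/2$ for all such pairs,

$$\dot m\le-d_0\,m\,r^\alpha(x)r^\beta(y)+2c_0,$$

where $d_0>0$ is a lower bound for the learning rates on $R\times R$. During $\mathcal T_k$, (A.2) gives $\eta_s\ge\varepsilon$ on $L_{k+1}$, which contains $B$. By Lemma A4, each cue in $\mathcal T_k$ makes all of $L_{k+1}$ fire together for one time unit. Therefore

$$m(t+P)\le e^{-d_0}m(t)+2c_0P\qquad\text{whenever }[t,t+P]\subset\mathcal T_k.$$

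Now $m(kT)=O(c_0)$, and the part of $[kT,(k+1)T]$ outside $\mathcal T_k$ has length $O(1)$. So $m=O(c_0)$ on this whole interval, and for small $c_0$ the value $1/2$ is never reached. This proves (i) for $k+1$. ∎

### A.3. Proofs of the rehearsal results

**Theorem 1.** Take $0<\varepsilon<\theta-2\|w_+\|_1$. Put $J_k=w*1_{R_k}$ and $e_k=\|w\|_\infty|U_k\setminus L_k|$. Starting from $L_0=U_0=R$, define

$$L_{k+1}=\{x\in L_k:J_k\ge\kappa_{\rm in}+e_k+\varepsilon\},\qquad U_{k+1}=U_k\setminus\{x\in L_k:J_k\le\kappa_{\rm in}-e_k\}.$$

By induction, $L_k\subset R_k\subset U_k$. Both $w_+*1_{L_k}-w_-*1_{U_k}$ and $w_+*1_{U_k}-w_-*1_{L_k}$ are within $e_k$ of $J_k$, which gives (A.2) and (A.3). Moreover,

$$U_{k+1}\setminus L_{k+1}\subset(U_k\setminus L_k)\cup\{x\in R_k:|J_k-\kappa_{\rm in}|\le e_k+\varepsilon\}.$$

The threshold sets have measure zero, so induction gives $|U_k\setminus L_k|\to0$ as $\varepsilon\to0$, for each $k\le N$. For $k<N$, the continuous function $J_k$ exceeds $\kappa_{\rm in}$ on the compact set $B$. Hence $B\subset L_N$ for small $\varepsilon$.

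Fix such an $\varepsilon$, with all $|U_k\setminus L_k|\le\delta$. Condition (A.1) holds for large $\gamma$, and Proposition A5 gives $L_k\subset E^\alpha(t)\subset U_k$ on $\mathcal T_k$. ∎

**Proposition 2.** For (a), the kernel is positive across a bump, since $\ell<\sigma$. In any interval of length at most $\ell$, the current at distance $\xi$ from an end is at most $W(\ell)+\xi$. Each application of $\Phi$ or $\Psi$ therefore removes at least $\kappa_{\rm in}-W(\ell)>0$ from each end.

Now let $V$ be the closure of the union of the bumps. As $w_+$ is supported in $[-\sigma,\sigma]$, each point is excited by at most one bump. So $\Psi$ acts on the bumps separately, and $w_+*1_V<\kappa_{\rm in}$ outside $V$. Lemma A3 applies.

For (b) and (c), rescale to $\sigma=1$, so that the threshold is $0.36$. The current in $(-b,b)$ satisfies

$$J_b(y)=2e^{-b}(b\cosh y-y\sinh y),\qquad J_b'(y)=2e^{-b}\sinh y\,(b-1-y\coth y).$$

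Thus $J_b$ is strictly unimodal on $[0,b]$, with $J_b(0)=2W(b)>W(2b)=J_b(b)$. This proves (b).

Let $b_+\approx0.611$ and $b_*\approx2.713$ be the rescaled half-lengths corresponding to $\ell_+$ and $\ell_*$. For $b_+<b<b_*$ we have $J_b(0)>0.36>J_b(b)$, so the image is an interval $(-b',b')$ with $b'<b$.

The function $b\mapsto J_b(b_+)$ is strictly unimodal and equals $0.36$ at $b_+$. It exceeds $0.36$ at $b_*$, because $b_*>b_+\coth(b_+/2)\approx2.06$. Hence $b'>b_+$. The half-lengths decrease to a root of $W(2b)=0.36$, which must be $b_+$. Differentiating $W(b+b')+W(b-b')=0.36$ at this point gives the stated ratio. ∎

For the planar results we use the inequality of Ehrhard (1983). Let $\mu$ be a Gaussian measure and $F$ the standard normal distribution function. For convex sets $A,A'$ and $\lambda\in[0,1]$,

$$F^{-1}\big(\mu(\lambda A+(1-\lambda)A')\big)\ge\lambda F^{-1}(\mu(A))+(1-\lambda)F^{-1}(\mu(A')).$$

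Applied to translates of a convex body $V$, it shows that $F^{-1}(g*1_V)$ is concave. In particular, $g*1_V$ has convex superlevel sets.

**Theorem 3.** Put $h=\sigma^2/(2\rho^2)$, so that $\tau=ht/T$. Fix a small $\lambda>0$, and set $N=\lfloor\bar\tau/h\rfloor+2$ and $k_i=\lfloor(\tau_i-\lambda)/h\rfloor$. We compare the engram with a slightly faster and a slightly slower flow:

$$L_k=\bigcup_{i:\,(1+\lambda)kh\le\tau_i-\lambda}\rho K^i_{(1+\lambda)kh},\qquad U_k=\bigcup_i\rho K^i_{(1-\lambda)h\min(k,k_i)}.$$

For small $\lambda$ and large $\rho$, we have $B\subset L_N$.

The curves $\partial K^i_\tau$ with $\tau\le\tau_i-\lambda$ are uniformly smooth, and their curvature $H$ is bounded below by a positive constant. Near a boundary point, $\rho K^i_\tau$ is given by $y_2\ge Hy_1^2/(2\rho)+O(|y_1|^3/\rho^2)$. Integrating the Gaussian first in $y_2$ gives the usual consistency expansion (Evans, 1993). At a point of depth $\xi=O(1/\rho)$,

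$$g*1_{\rho K^i_\tau}=\frac12+\frac{1}{\sigma\sqrt{2\pi}}\Big(\xi-\frac{\sigma^2H}{2\rho}\Big)+O(\rho^{-2}).\tag{A.4}$$

The other parts lie at a distance of order $\rho$ and contribute an exponentially small, nonnegative amount. We check the hypotheses of Proposition A5 with $\varepsilon=c/\rho$, for a small $c=c(K,\lambda,w)>0$.

- Boundary points of $L_{k+1}$ have depth $(1+\lambda)\sigma^2H/(2\rho)+O(\rho^{-3})$ in $L_k$. By (A.4), they satisfy (A.2). Convexity of superlevel sets extends this to the interior of each part.
- Points of $U_k\setminus U_{k+1}$ have depth at most $(1-\lambda)\sigma^2H/(2\rho)+O(\rho^{-3})$ in $U_k$. So $w*1_{U_k}\le\kappa_{\rm in}-\varepsilon$ there, which gives (A.3).
- Projecting a point outside $R$ onto the nearest part reduces its distance to every point of that part. By (A.4) with $\xi=0$, we get $w*1_R<\kappa_{\rm in}$ outside $R$.
- Condition (A.1) reads $\gamma c\rho|B_0|\ge C_*\sqrt{1+\beta_q\gamma\rho^2|K|}$. It holds for large $\rho$ if $\beta_q/\gamma<(c|B_0|/C_*)^2/|K|$. With constant depletion it holds for large $\rho$ at any $\gamma>0$.

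For small $c_0$, $k<N$ and $kT\le t\le(k+1)T$, both $E^\alpha(t)$ and $\rho K_\tau$ lie between $L_{k+1}$ and $U_{\max(k-1,0)}$. These two sets differ in area by $O(\lambda+h)\rho^2$, with a constant depending only on $K$. Choosing $\lambda$ small proves the theorem. ∎

### A.4. Proof of the lifetime bounds

Under (7), $\Psi(S)=\{x\in S:g*1_S(x)\ge1/2\}$. Below, $\mathbf t$ and $\mathbf n$ denote unit vectors tangent and normal to a level curve.

**Lemma A6.** *If $V\subset\mathbb R^2$ is compact and convex, so is $\Psi(V)$. If $\Psi(V)\ne\emptyset$, then*

$$|\Psi(V)|\le|V|-\pi\sigma^2.$$

*Proof.* We may assume $|V|>0$. Let $p$ solve $\partial_\tau p=\Delta p$ with $p(\cdot,0)=1_V$, and put $V(\tau)=\{p(\cdot,\tau)\ge1/2\}$. These sets are convex. Comparison with supporting half-planes shows that they lie in $V$. Thus $V(\sigma^2/2)=\Psi(V)$.

Suppose this set is nonempty. For $x\in V$, $p(x,\tau)$ is the standard Gaussian measure of $(V-x)/\sqrt{2\tau}$, which strictly decreases with $\tau$. Hence $\max p(\cdot,\tau)>1/2$ for $\tau<\sigma^2/2$.

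The concave function $\zeta=F^{-1}(p)$ therefore has nonzero gradient on $\partial V(\tau)$, which is a smooth convex curve. On this curve $\zeta=0$. Since $F''(0)=0$, we have $p_{\mathbf{nn}}=F'(0)\zeta_{\mathbf{nn}}\le0$. It follows that

$$\frac{d}{d\tau}|V(\tau)|=\int_{\partial V(\tau)}\frac{p_{\mathbf{tt}}+p_{\mathbf{nn}}}{|\nabla p|}\le-\int_{\partial V(\tau)}H=-2\pi.$$

Integrate over $0<\tau<\sigma^2/2$ and use $\Psi(V)\subset V(\tau)\subset V$. ∎

**Theorem 4(a).** Let $V$ be the closed convex hull of $R$. Outside $V$ we have $2w*1_V<2\kappa_{\rm in}\le\theta$. By Lemma A6, $\Psi^N(V)=\emptyset$ for $N=\lfloor|V|/(\pi\sigma^2)\rfloor+1$. Lemma A3 gives the bound. ∎

**Theorem 4(b).** Since $\theta\ge2\|w\|_1$, Lemma A3 applies with $V=\rho K$. With $h=\sigma^2/(2\rho^2)$, define the rescaled survival time

$$v_h(x)=h\max\{k:\rho x\in\Psi^k(\rho K)\}\quad\text{for }x\in K,$$

and $v_h=0$ elsewhere. These functions are upper semicontinuous. By Lemma A6 and the monotonicity of $\Psi$, they are bounded by $|\operatorname{conv}K|/2\pi$.

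Let $v(x)=\limsup_{h\to0,\,y\to x}v_h(y)$. This function is upper semicontinuous and vanishes outside $K$. Its maximum $\bar v$ is at least $\limsup_{h\to0}\max v_h$. By Lemma A3, it suffices to prove $2\pi\bar v\le|K|$.

We use the relaxed limits of Barles and Souganidis (1991), followed by a level-set form of the Aleksandrov–Bakelman–Pucci argument (see Argiolas et al., 2011). The inequality in Step 1 is the one associated with motion by the positive part of the curvature (Kohn and Serfaty, 2006).

*Step 1: a differential inequality.* Let $\phi$ be a quadratic polynomial such that $v-\phi$ has a strict local maximum at $x$, with $v(x)>0$ and $\nabla\phi(x)\ne0$. We claim that $\phi_{\mathbf{tt}}(x)\ge-1$.

Along a sequence $h\to0$, there are maximisers $x_h\to x$ of $v_h-\phi$ on a fixed small ball, with $v_h(x_h)\to v(x)>0$. Let $Z$ be a standard Gaussian vector. By the definition of $\Psi$,

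$$\mathbb P\big(v_h(x_h+\sqrt{2h}\,Z)\ge v_h(x_h)-h\big)\ge\tfrac12.$$

By maximality, the same holds with $\phi$ in place of $v_h$, up to an exponentially small error. The event for $\phi$ is

$$Z\cdot\nabla\phi(x_h)\ge-\sqrt{h/2}\,\big(1+Z\cdot D^2\phi\,Z\big),$$

and its probability is

$$\frac12+\frac{\sqrt h}{2\sqrt\pi}\,\frac{1+\phi_{\mathbf{tt}}(x)}{|\nabla\phi(x)|}+o(\sqrt h).$$

The claim follows.

*Step 2: regularisation.* For $\nu>0$, put

$$\tilde v(x)=\max_y\big\{v(y)-\nu^{-1}[\,|x-y|-\nu\,]_+^2\big\}.$$

This function is nonnegative, has maximum $\bar v$, and vanishes at distance more than $\nu+\sqrt{\nu\bar v}$ from $K$. It is Lipschitz and semiconvex, hence twice differentiable almost everywhere.

Consider a point $x$ of twice differentiability with $\tilde v(x)>0$ and $\nabla\tilde v(x)\neq0$, and let $y$ attain the maximum. Then $v(y)>0$. A quadratic touching $\tilde v$ strictly from above at $x$ gives, after translation and addition of a constant, one touching $v$ strictly from above at $y$. Apply Step 1 to the Taylor polynomial of $\tilde v$ plus an arbitrarily small positive multiple of $|\cdot-x|^2$. This yields

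$$\tilde v_{\mathbf{tt}}(x)\ge-1.\tag{A.5}$$

*Step 3: total curvature.* For $0<a<\bar v$, the compact set $\{\tilde v\ge a\}$ is a union of discs of radius at least $\nu$. The boundary $\Gamma_a$ of its convex hull is therefore $C^{1,1}$, and its curvature $H$ integrates to $2\pi$. We have $\tilde v\le a$ on $\Gamma_a$, and the curve is locally straight wherever $\tilde v<a$.

By the coarea formula, for almost every $a$, the function $\tilde v$ is twice differentiable with nonzero gradient at $\mathcal H^1$-almost every point of $\{\tilde v=a\}$. Take such a point on $\Gamma_a$ where the curve is also twice differentiable. There $\tilde v$ is maximal along $\Gamma_a$, and its gradient points along the inner normal. Differentiating twice along the curve gives $\tilde v_{\mathbf{tt}}+H|\nabla\tilde v|\le0$. With (A.5), we obtain $H\le1/|\nabla\tilde v|$.

Integrating along $\Gamma_a$ and then over $a$, the coarea formula gives

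$$2\pi\bar v\le\int_0^{\bar v}\int_{\{\tilde v=a\}}\frac{d\mathcal H^1}{|\nabla\tilde v|}\,da\le|\{\tilde v>0\}|.$$

Since $K$ is compact, letting $\nu\to0$ gives $2\pi\bar v\le|K|$. ∎

**Optimality.** Apply the proof of Theorem 3 to a single convex part, with $\bar\tau=(1-\delta)|K|/2\pi$. Stop the cues at time

$$\bar t=\bar\tau T/h=(1-\delta)|R|/(2\pi\sigma^2c_0).$$

Since $\bar t\le(N-1)T$, the weights are positive on $L_{N-1}\times L_{N-1}$ up to that time. As $w\ge0$, (A.2) gives $\eta_s^{\mathsf{CC}}\ge\varepsilon$ on $B\subset L_N$ throughout $[0,\bar t\,]$. The input is therefore gated, and the engram is still nonempty at time $\bar t$. ∎
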